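\documentclass[twoside,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Learning a Ranking Online with Uniformly Random Topological Sorts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several online learning to rank (OL2R) solutions keep a graph of the rank orders they are certain about, present a topological sort of it, and learn from preferences between documents in the presented list. We ask how the sort should be randomized, and analyze the rule that draws it uniformly at random. We consider one query with $V$ documents and no shared features, and an ideal ranking that is uniformly distributed among those consistent with the initial graph. Suppose that each adjacent pair reveals its true order with probability at least $\rho$, independently of the ideal ranking. We prove that the expected number of mis-ordered pairs decays as $e^{-\Omega(\rho t)}$, at a rate that depends on neither $V$ nor the graph. Hence, for every graph, the regret summed over all rounds is $O(1/\rho)$ times the regret of the best single guess, and is within that factor of the regret of any algorithm. For the empty graph the guarantee holds for every ideal ranking. It yields a one-line parallel sorting algorithm with the optimal $O(\log V)$ rounds: draw a random ranking consistent with what is known, and compare neighbors. Noisy preferences with a known gap $\Delta$ cost a further factor $O(\log(VT)/\Delta^2)$ over $T$ rounds. In contrast, the usual randomized topological sort loses a factor $\Omega(V)$ on some graphs, and under general priors no algorithm stays within a constant factor of the best single guess.
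\end{abstract}

\section{Introduction}

An online ranker has only one way to ask its users a question, which is to show them a list. It is also judged on that list. A successful line of work in online learning to rank (OL2R) resolves this conflict with a directed acyclic graph \citep{lattimore2018,jia2021,jia2022a,jia2022b}. The edges of the graph are the rank orders that the ranker is certain about, and the presented list is a randomized topological sort. In the neural ranker of \citet{jia2022a}, the feedback consists of preferences on disjoint pairs of adjacent documents, and the regret is the number of mis-ordered pairs.

The graph has received most of the attention, and the sort very little. The analysis of \citet{jia2022a} charges one unit of regret to every uncertain pair and absorbs the list length $V$ into its constants, so it does not distinguish one topological sort from another. Yet the sort decides what is learned. Of the $\binom V2$ pairs that count towards regret, at most $V-1$ are adjacent in a given round. These may be pairs whose order is already known. If two blocks of $V/2$ documents are exchanged, a quadratic number of pairs is wrong and only one of them is adjacent. Two basic questions are therefore whether a topological sort can explore efficiently at all, and how much worse it must be than the best exploration strategy.

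In this work we answer both for the exploration step taken by itself, that is, for a fixed set of documents with no features to generalize through. The rule we study draws the list \emph{uniformly} from all topological sorts of the current graph. Let $\kappa$ be the expected number of pairs on which two such lists disagree. Assume that the ideal ranking is uniform among the rankings that the initial graph allows. Then every algorithm suffers expected regret at least $\kappa/2$ in its first round, before any feedback has arrived.

We prove that the uniform rule suffers $O(\kappa)$ regret \emph{in all rounds together}, provided that each adjacent pair reveals its true order with constant probability (Theorem~\ref{thm:main}). The hidden constant is the same for every $V$ and every graph. Learning the whole ranking thus costs a constant multiple of guessing it once. With an empty initial graph no prior is needed, and the rule sorts in $O(\log V)$ rounds of disjoint comparisons (Corollary~\ref{cor:scratch}). This is the optimal order, known from the sorting network of \citet{aks1983}. Here it is attained without expanders, pivots or recursion.

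The proof shows that the sum of the standard deviations of the documents' ranks shrinks by a constant factor in every round. It rests on two inequalities that hold for all partial orders. The first says that a constant share of the expected disagreement lies on pairs whose order is far from decided. The second says that such a pair is adjacent with probability at least of the order of the inverse of its typical distance. We then extend the regret bound to noisy clicks at a logarithmic cost (Theorem~\ref{thm:noise}). Finally we show that the uniformity of the sort, and the fact that prior knowledge is a partial order, both matter (Section~\ref{sec:compare}).

\section{Related Work}

\noindent\textbf{Online learning to rank.}
TopRank \citep{lattimore2018} peels the graph of certain orders into layers and shuffles each layer. PairRank \citep{jia2021} obtains the graph from the confidence intervals of a pairwise logistic model. \citet{jia2022a} obtain it from neural tangent features, and \citet{jia2022b} from an ensemble of perturbed networks. The sort of \citet{jia2022a} repeatedly removes a random vertex with no incoming edge. We adopt their regret, their adjacent-pair feedback and their graph, and we change the distribution of the sort. Their results concern generalization across queries, which we do not study. Ours concern the dependence on the list and on the graph. Learning from adjacent documents goes back to \citet{joachims2005}, and the random choice between odd and even pairs to \citet{radlinski2006}. BubbleRank \citep{li2019} improves a given list by exchanging neighbors.

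Our rule is Thompson sampling \citep{thompson1933} under a uniform prior. As in the analysis of \citet{russo2016}, we compare regret with information through the Cauchy--Schwarz inequality, but we measure information by the variances of ranks and not by entropy. \citet{goldman1993} used random linear extensions to predict comparisons. \citet{emamjomeh2017} and \citet{alon2026} study learners that propose a ranking and receive one wrongly ordered pair, and they bound the number of proposals.

\smallskip
\noindent\textbf{Sorting and linear extensions.}
In the parallel comparison model of \citet{valiant1975}, $O(\log V)$ rounds of $O(V)$ comparisons suffice to sort \citep{aks1983,reischuk1985,cole1988}. \citet{feige1994} treat noisy comparisons. We do not claim this number of rounds as a new rate. Sorting from a known partial order is possible with a number of comparisons proportional to the logarithm of the number of linear extensions \citep{fredman1976,kahnsaks1984,kahnkim1995,rutschmann2026}. These works count comparisons and do not charge for the lists in which the comparisons are made. We know of no earlier algorithm whose Kendall regret is within a constant factor of optimal for every partial order, and of no earlier bound on the parallel rounds of the uniform rule.

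Our tools come from the study of balanced pairs. \citet{stanley1981} proved that the rank of an element in a random linear extension has a log-concave distribution. \citet{kahnsaks1984} proved that every partial order that is not total has a pair whose two orders both have probability at least $3/11$. \citet{kahnlinial1991} and \citet{karzanov1991} obtained balanced pairs from the Brunn--Minkowski theorem on the order polytope \citep{stanley1986}, and our Lemma~\ref{lem:adjacent} uses their device. \citet{aires2025} relate balance to the variances of ranks. We need many balanced pairs, in proportion to the regret, and we need them to appear next to each other.

\section{Method}
\label{sec:method}

This section describes the setting and the ranker, and states the two inequalities on which the analysis rests.

\subsection{Problem Setting}

A query has documents $[V]=\{1,\dots,V\}$, with $V\ge2$. A ranking $\tau$ is a permutation, and $\tau(i)$ is the position of document $i$. There is an unknown ideal ranking $\tau^*$. In round $t$ the ranker presents $\tau_t$ and suffers $r_t=K(\tau_t,\tau^*)$, where $K$ counts the pairs that two rankings order differently. The regret is
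\[
R_T=\EE\Big[\sum\nolimits_{t=1}^T r_t\Big],\qquad T\le\infty .
\]

A set $\omega$ of \emph{certain rank orders} is a strict partial order on $[V]$, where $(i,j)\in\omega$ means that $i$ belongs above $j$. A pair that $\omega$ does not order is \emph{uncertain}. We write $\cL(\omega)$ for the set of topological sorts, or linear extensions, of $\omega$. These are the rankings with $\tau(i)<\tau(j)$ for all $(i,j)\in\omega$. The ranker is given an initial set $\omega_1$, which may be empty or may come from an offline model.

\begin{assumption}[Prior]
\label{ass:prior}
The ideal ranking $\tau^*$ is uniformly distributed on $\cL(\omega_1)$.
\end{assumption}

\begin{assumption}[Adjacent feedback]
\label{ass:feedback}
In round $t$ a set $O_t\subseteq[V-1]$ is drawn independently of $\tau^*$, of $\tau_t$ and of all earlier rounds, with $\PP(k\in O_t)\ge\rho>0$ for every $k$. For each $k\in O_t$ the ranker learns how $\tau^*$ orders the documents presented at positions $k$ and $k+1$.
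\end{assumption}

The events $k\in O_t$ may be arbitrarily correlated across $k$. If $O_t$ is the set of all odd or of all even numbers, each with probability $1/2$, then the compared pairs are disjoint and $\rho=1/2$. If in addition the user stops at an independent random position and reaches the end of the list with probability $p^*$, then $\rho=p^*/2$.

\begin{remark}
Assumption~\ref{ass:prior} says that $\omega_1$ is all that is known about $\tau^*$. It can be dropped when $\omega_1$ is empty (Corollary~\ref{cor:scratch}). For other graphs our guarantees are averages over $\tau^*$.
\end{remark}

\subsection{Online Ranking with Uniform Topological Sort}

\noindent\textbf{Result Ranking Strategy.}
Algorithm~\ref{alg:main} has no parameters. Its sampling step can be carried out exactly in expected time $O(V^3\log V)$ \citep{huber2006}.

\begin{algorithm}[ht]
\caption{Uniform Topological Sort}
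\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} certain rank orders $\omega_1$.
\FOR{$t=1,2,\dots$}
\STATE Present $\tau_t$, drawn uniformly at random from $\cL(\omega_t)$.
\STATE Let $\omega_{t+1}$ be the transitive closure of $\omega_t$ and the observed orders of adjacent documents.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:posterior}
Under Assumptions~\ref{ass:prior} and~\ref{ass:feedback}, conditionally on the rounds before $t$, the rankings $\tau^*$ and $\tau_t$ are independent and uniform on $\cL(\omega_t)$.
\end{proposition}

\noindent\textbf{Measures of Uncertainty.}
The number of uncertain pairs treats a pair that is almost decided like a pair that is wide open. We use three finer measures.

\begin{definition}
\label{def:measures}
Let $\tau,\tau'$ be independent and uniform on $\cL(\omega)$. Put
\[
u_{ij}=\PP\big(\tau(i)<\tau(j)\big)\,\PP\big(\tau(j)<\tau(i)\big),\qquad s_i=\sqrt{\Var\tau(i)},
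\]
and define
\[
\kappa(\omega)=\EE K(\tau,\tau')=2\sum_{i<j}u_{ij},\qquad
S(\omega)=\sum_{i<j}\sqrt{u_{ij}},\qquad
\Phi(\omega)=\sum_i s_i .
\]
\end{definition}

A pair is uncertain exactly when $u_{ij}>0$. By Proposition~\ref{prop:posterior}, $\kappa(\omega_t)$ is the conditional expected regret of round $t$. The sum $S$ gives much more weight to nearly decided pairs, and $\Phi$ will be our potential. For general distributions over rankings these three quantities can be far apart. For partial orders they cannot.

\begin{lemma}[Equivalence of the Measures]
\label{lem:equiv}
There is a universal constant $C_1\ge1$ such that every partial order $\omega$ satisfies
\[
\kappa\le S\le C_1\min\{\kappa,\Phi\}\qquad\text{and}\qquad \Phi\le 2S .
\]
Moreover, $\Phi\ge 1/20$ unless $\omega$ is a total order.
\end{lemma}

\begin{corollary}
\label{cor:balanced}
Every partial order $\omega$ has at least $\kappa(\omega)$ pairs with $u_{ij}\ge 1/(16C_1^2)$.
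\end{corollary}

So the regret is accounted for by pairs whose two orders are both reasonably likely. The next lemma says that a uniform sort puts such pairs side by side often enough.

\begin{lemma}[Adjacency of Uncertain Pairs]
\label{lem:adjacent}
Let $\tau$ be uniform on $\cL(\omega)$, let $\{i,j\}$ be uncertain, and put $D=\tau(i)-\tau(j)$. Define
\[
a_{ij}=\PP(|D|=1),\qquad \Lambda_{ij}=\EE[\,|D|\mid D>0]+\EE[\,|D|\mid D<0].
\]
Then $a_{ij}\Lambda_{ij}\ge u_{ij}$.
\end{lemma}

A balanced pair that is typically far apart is rarely compared. When it is compared, the answer moves the expected ranks by a large amount. Lemma~\ref{lem:adjacent} says that the second effect makes up for the first. Both lemmas are proved in Appendix~\ref{app:method}.

\smallskip
\noindent\textbf{Extension to Noisy Clicks.}
Clicks give unreliable preferences, and examination may depend on relevance. The following assumption replaces Assumption~\ref{ass:feedback} and allows both. Its parameters play the roles of the examination probability and the minimum gap of \citet{jia2022a}.

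\begin{assumption}[Noisy adjacent feedback]
\label{ass:noise}
There are $p\in(0,1]$ and $\Delta\in(0,1/2)$ with the following property. Condition on $\tau^*$, on all earlier rounds and on the ranker's choices so far. Then each adjacent pair of the presented list yields a preference with probability at least $p$. Given that it yields one, the preference agrees with $\tau^*$ with probability at least $1/2+\Delta$.
\end{assumption}

No independence between different pairs is required. The \emph{staged ranker} knows $p$, $\Delta$ and $T$, and works in stages of
\[
B=\big\lceil \ln(V^3T^2)/(2p\Delta^2)\big\rceil
\]
rounds. At the start of a stage it draws a uniform list from $\cL(\omega)$, and it chooses the odd or the even adjacent pairs by a fair coin. It presents this list throughout the stage. It then orients each chosen uncertain pair by majority vote, breaking ties arbitrarily, and takes the transitive closure. The graph stays acyclic even if votes are wrong. Indeed, exchanging any collection of disjoint adjacent uncertain pairs leaves a topological sort of $\omega$.

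\section{Regret Analysis}
\label{sec:regret}

The core of the analysis is a contraction that holds for every graph.

\begin{lemma}
\label{lem:contract}
Let $c_0=1/(512C_1^4)$. Under Assumptions~\ref{ass:prior} and~\ref{ass:feedback}, Algorithm~\ref{alg:main} satisfies
\[
\EE\big[\Phi(\omega_{t+1})\mid\text{rounds before }t\big]\le(1-c_0\rho)\,\Phi(\omega_t).
\]
\end{lemma}

\begin{theorem}
\label{thm:main}
There are universal constants $c,C>0$ such that the following holds for every $V$ and every partial order $\omega_1$. Under Assumptions~\ref{ass:prior} and~\ref{ass:feedback}, Algorithm~\ref{alg:main} satisfies, for all $t\ge1$,
\[
\max\big\{\EE[r_t],\ \PP(\omega_t\text{ is not total})\big\}\le C\,(1-c\rho)^{t-1}\,\kappa(\omega_1).
\]
In particular,
\[
R_\infty\le \frac{C}{c\rho}\,\kappa(\omega_1).
\]
Every ranker has $\EE[r_1]\ge\kappa(\omega_1)/2$. Hence the regret of Algorithm~\ref{alg:main} is at most $2C/(c\rho)$ times that of any ranker, at every horizon.
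\end{theorem}

\begin{proof}[Proof sketch]
Full proofs are in Appendix~\ref{app:regret}. We credit each document only with its own comparison. That comparison removes from the variance of its rank the part explained by a single bit. For the two documents of a pair, the covariances of their ranks with this bit add up to $u_{ij}\Lambda_{ij}$, and the pair is compared with probability at least $\rho a_{ij}$. Lemma~\ref{lem:adjacent} and the Cauchy--Schwarz inequality then show that $\Phi$ drops by at least
\[
\frac{\rho}{8\Phi}\Big(\sum\nolimits_{i<j}u_{ij}^{3/2}\Big)^2 .
\]
By Lemma~\ref{lem:equiv} the sum is of order $\Phi$, which gives Lemma~\ref{lem:contract}. The same lemma converts $\Phi$ back into regret.
\end{proof}

The argument never needs the answers of a round to be nearly independent, or to carry many bits jointly. This matters for graphs with long chains, where the answers can be strongly correlated.

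\begin{corollary}
\label{cor:scratch}
Let $\omega_1=\emptyset$. Under Assumption~\ref{ass:feedback}, for every fixed $\tau^*$, Algorithm~\ref{alg:main} has $R_\infty=O(V^2/\rho)$. For every $\delta\in(0,1)$, it determines $\tau^*$ within $O(\log(V/\delta)/\rho)$ rounds with probability at least $1-\delta$.
\end{corollary}

With the odd or even pairs chosen at random, this sorts in $O(\log V)$ rounds of at most $V/2$ disjoint comparisons. With $k$ random adjacent pairs per round, it sorts in $O((V/k)\log V)$ rounds. The total of $O(V\log V)$ comparisons is optimal at each of these levels of parallelism.

\begin{theorem}
\label{thm:noise}
There is a universal constant $C_2$ such that, under Assumptions~\ref{ass:prior} and~\ref{ass:noise}, the staged ranker satisfies, for every finite $T$,
\[
R_T\le C_2\,\kappa(\omega_1)\,\frac{\ln(VT)}{p\Delta^2}+1 .
\]
If $\omega_1=\emptyset$, the bound holds for every fixed $\tau^*$, with $\kappa(\emptyset)=V(V-1)/4$.
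\end{theorem}

\begin{remark}
We have not optimized the constants, and the value of $c$ given by the proof is very small. The theorems identify the dependence on $V$ and on the graph. They are not numerical guarantees for short lists.
\end{remark}

\section{Comparisons and Lower Bounds}
\label{sec:compare}

We now compare the uniform rule with arbitrary rankers and with its closest alternatives. An arbitrary ranker may present any list, whether or not it respects the graph. The proofs are in Appendix~\ref{app:compare}.

\smallskip
\noindent\textbf{Arbitrary rankers.}
The factor $1/\rho$ and the geometric decay cannot be improved beyond constants. For the empty graph, Theorem~\ref{thm:noise} is tight up to its logarithm once $T\ge1/(p\Delta^2)$.

\begin{proposition}
\label{prop:lower}
Under Assumption~\ref{ass:prior}, the following hold for every ranker.
\begin{enumerate}
\item[(a)] Suppose that $O_t=[V-1]$ with probability $\rho$, and $O_t=\emptyset$ otherwise. Then $R_\infty\ge\kappa(\omega_1)/(2\rho)$ for every $\omega_1$.
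\item[(b)] Suppose that $\omega_1=\emptyset$ and all adjacent pairs are observed without noise. Then $r_t>2^{-t}V^2/8-V$ with probability at least $1/2$. In particular, $\Omega(\log V)$ rounds are needed to find $\tau^*$.
\item[(c)] Suppose that $\omega_1=\emptyset$ and $V\ge50$. Suppose that each adjacent pair independently yields a preference with probability $p$, which is correct with probability $1/2+\Delta$. Then
\[
R_T\ge \frac{V^2}{100}\min\Big\{T,\ \frac1{16p\Delta^2}\Big\}.
\]
\end{enumerate}
\end{proposition}

\noindent\textbf{Other topological sorts.}
The \emph{random-source sort} builds the list from the top. At each step it picks uniformly among the remaining documents that have no remaining predecessor. This is the natural implementation of the rule of \citet{jia2022a}. It places a little-known document near the top of its admissible range, and so turns a binary search into a linear one.

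\begin{proposition}
\label{prop:source}
Let $\omega_1$ consist of a chain of $V-1$ documents and one unconstrained document, and let Assumption~\ref{ass:prior} hold. Suppose that all adjacent pairs are observed without noise. Then Algorithm~\ref{alg:main} has $R_\infty=O(V)$, whereas with the random-source sort in line~3 it has $R_\infty\ge\lfloor V/4\rfloor(V-2)/4$.
\end{proposition}

It is also necessary to vary the compared positions. Take four documents, of which only the middle two form an uncertain pair. If only positions $(1,2)$ and $(3,4)$ are ever compared, no topological sort compares that pair, and $R_T=T/2$.

\smallskip
\noindent\textbf{Other priors.}
One might suspect that Theorem~\ref{thm:main} is an instance of a general fact about adjacent feedback. It is not.

\begin{proposition}
\label{prop:prior}
For all large $V$ there is a prior on rankings with the following property. Even if all adjacent pairs are observed without noise, every ranker has
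\[
R_\infty\ge\Omega\Big(\frac{\log V}{\log\log V}\Big)\cdot\min_{\tau}\EE K(\tau,\tau^*),
\]
and the minimum on the right is positive.
\end{proposition}

\section{Conclusion}

We studied how an online ranker should randomize the list that it builds from its certain rank orders. Consider a fixed set of documents, a uniform prior over the consistent rankings, and noise-free adjacent feedback observed with constant probability. In this setting a uniformly random topological sort is optimal up to a universal constant, for every graph. Its total regret is of the order of the regret of one guess. From an empty graph it sorts in a logarithmic number of rounds.

Several questions remain. Our analysis does not cover a scoring function shared across queries, whose posterior is not uniform on the extensions of a graph. Proposition~\ref{prop:prior} shows that some structure in the prior will be needed there. Under noise, a logarithmic factor separates our upper and lower bounds. We have also assumed that position affects whether a preference is observed, but cannot reverse its majority direction. Finally, we report no experiments, and the true contraction rate of the uniform rule is unknown.

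\clearpage
\appendix

\section{Notation}

\begin{center}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$V$ & number of documents\\
$\tau_t$, $\tau^*$ & presented ranking and ideal ranking\\
$\omega$, $\cL(\omega)$ & certain rank orders and their topological sorts\\
$\rho$ & lower bound on the probability of observing an adjacent pair\\
$u_{ij}$ & product of the probabilities of the two orders of $\{i,j\}$\\
$a_{ij}$ & probability that $i$ and $j$ are adjacent\\
$\Lambda_{ij}$ & sum of the mean distances between $i$ and $j$ in the two orders\\
$s_i$ & standard deviation of the rank of $i$\\
$\mu_i$, $w_i$ & a most likely rank of $i$, and the reciprocal of its probability\\
$\kappa$, $S$, $\Phi$ & $2\sum_{i<j}u_{ij}$,\quad $\sum_{i<j}\sqrt{u_{ij}}$,\quad $\sum_i s_i$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs of the results in Section~\ref{sec:method}}
\label{app:method}

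Throughout this appendix $\omega$ is fixed, and $\tau,\tau'$ are independent and uniform on $\cL(\omega)$. We repeatedly use the following observation. If two adjacent documents of a ranking in $\cL(\omega)$ form an uncertain pair, then exchanging them gives another ranking in $\cL(\omega)$. We also need two published results.

\begin{lemma}[\citealp{stanley1981}]
\label{lem:stanley}
For every finite partial order and every element $i$, the probabilities $f(k)=\PP(\tau(i)=k)$ satisfy $f(k)^2\ge f(k-1)f(k+1)$ for all $k$.
\end{lemma}

\begin{lemma}[Brunn's theorem; see \citealp{prekopa1973}]
\label{lem:brunn}
If $X$ is uniform on a convex body in $\mathbb R^V$, then every nonzero linear functional of $X$ has a log-concave density.
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:posterior}}

We argue by induction on $t$. Suppose that $\tau^*$ is uniform on $\cL(\omega_t)$ given the earlier rounds. The pair $(\tau_t,O_t)$ is drawn independently of $\tau^*$ given those rounds, so conditioning on it does not change this law. Conditioning on the answers restricts $\tau^*$ to the rankings of $\cL(\omega_t)$ that agree with them. That set is $\cL(\omega_{t+1})$. \qed

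\subsection{Proof of Lemma~\ref{lem:equiv}}

For each document $i$, let $\mu_i$ be a most likely value of $\tau(i)$, and define its \emph{width} as $w_i=1/\PP(\tau(i)=\mu_i)\ge1$. Call $i$ \emph{settled} if $w_i<4/3$, and \emph{unsettled} otherwise.

\begin{lemma}
\label{lem:tail}
For every document $i$ and real $x\ge0$,
\[
\PP\big(|\tau(i)-\mu_i|\ge x\big)\le4\cdot2^{-x/(3w_i)}.
\]
If $i$ is unsettled, then $\EE|\tau(i)-\tau'(i)|\ge w_i/16$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_i$, $w=w_i$ and $f(k)=\PP(\tau(i)=k)$. We first check that the support of $f$ is an interval. If two rankings in $\cL(\omega)$ differ, some adjacent pair of the first is reversed in the second. That pair is uncertain, and exchanging it reduces their distance. So $\cL(\omega)$ is connected by adjacent exchanges, each of which changes the rank of $i$ by at most one.

By Lemma~\ref{lem:stanley}, the ratios $f(k+1)/f(k)$ are nonincreasing on the support. In particular $f$ is nonincreasing to the right of $\mu$. Let $L=\lceil2w\rceil\le3w$. Then $f(\mu+L)\le f(\mu)/2$, since otherwise the $L+1$ values $f(\mu),\dots,f(\mu+L)$ would each exceed $1/(2w)$. By the monotonicity of the ratios, $f(k+L)\le f(k)/2$ for every $k\ge\mu$. Summing over $k$ and iterating gives
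\[
\PP(\tau(i)-\mu\ge x)\le2^{-\lfloor x/L\rfloor}\le2\cdot2^{-x/(3w)} .
\]
The left tail is treated in the same way.

Now let $w\ge4/3$. The difference $\tau(i)-\tau'(i)$ takes each value with probability at most $1/w$. If $w\le4$, it is nonzero with probability at least $1/4$, so its mean absolute value is at least $1/4\ge w/16$. If $w>4$, its absolute value is below $w/8$ with probability at most $(w/4+1)/w\le1/2$. This again gives $w/16$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:equiv}]
Put
\[
W=\sum_{i\text{ unsettled}}w_i,\qquad F=\sum_i\EE|\tau(i)-\tau'(i)| .
\]

\emph{Step 1: elementary bounds.}
Since $u_{ij}\le1/4$, we have $\kappa\le S$. The identity $\tau(i)=1+\sum_{j\ne i}\mathbf 1\{\tau(j)<\tau(i)\}$ and Minkowski's inequality give $s_i\le\sum_{j\ne i}\sqrt{u_{ij}}$, so $\Phi\le2S$. The same identity bounds $|\tau(i)-\tau'(i)|$ by the number of pairs containing $i$ on which $\tau$ and $\tau'$ disagree. Hence $F\le2\kappa$, as in \citet{diaconis1977}. Also $\EE|\tau(i)-\tau'(i)|\le\sqrt2\,s_i$, so $F\le\sqrt2\,\Phi$. With Lemma~\ref{lem:tail} we obtain
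\begin{equation}
\label{eq:W}
W\le16F\le\min\{32\kappa,\ 16\sqrt2\,\Phi\}.
\end{equation}
For the first assertion it remains to show that $S\le C_0W$ for a universal $C_0\ge1$. We may then take $C_1=32C_0$.

\emph{Step 2: a bound for one pair.}
Let $\mu_i\le\mu_j$, and put $d=\mu_j-\mu_i$ and $w=\max\{w_i,w_j\}$. If $\tau(i)>\tau(j)$, then one of the two documents is at distance at least $d/2$ from its most likely rank. Lemma~\ref{lem:tail} gives $u_{ij}\le\PP(\tau(i)>\tau(j))\le8\cdot2^{-d/(6w)}$. Therefore, for every pair,
\begin{equation}
\label{eq:pair}
\sqrt{u_{ij}}\le3\cdot2^{-|\mu_i-\mu_j|/(12\max\{w_i,w_j\})}.
\end{equation}

\emph{Step 3: pairs with an unsettled document.}
Charge each such pair to a member of larger width. That member is unsettled. Fix an unsettled $i$ and put $w=w_i$. For $\ell\ge1$, let $G_\ell$ be the set of $j\ne i$ with
\[
w_j\le w\qquad\text{and}\qquad(\ell-1)w\le|\mu_j-\mu_i|<\ell w .
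\]
By Lemma~\ref{lem:tail}, each $j\in G_\ell$ satisfies $|\tau(j)-\mu_j|<9w$ with probability at least $1/2$. In that case it occupies a position at distance less than $(\ell+9)w$ from $\mu_i$. There are at most $2(\ell+9)w+1\le21\ell w$ such positions, and each holds one document. Taking expectations gives $|G_\ell|\le42\ell w$. By \eqref{eq:pair}, the pairs charged to $i$ contribute to $S$ at most
\[
126\,w_i\sum_{\ell\ge1}\ell\,2^{-(\ell-1)/12}.
\]
The series converges, so all pairs of this step contribute at most a universal constant times $W$.

\emph{Step 4: pairs of settled documents.}
A settled document is at its most likely rank with probability greater than $3/4$. So distinct settled documents have distinct values $\mu_i$. Call a position \emph{vacant} if it is not $\mu_i$ for any settled $i$. The number of vacant positions equals the number of unsettled documents, which is at most $W$.

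We claim that if $i$ and $j$ are settled and $\mu_j=\mu_i+1$, then $(i,j)\in\omega$. The event $\{\tau(i)=\mu_i,\ \tau(j)=\mu_j\}$ has probability greater than $1/2$. If the pair were uncertain, exchanging $i$ and $j$ would map this event to a disjoint event of the same probability, which is impossible. So $\omega$ orders the pair, and the event shows that $i$ is above $j$.

By transitivity, two settled documents with no vacant position between their most likely ranks have $u_{ij}=0$. Every other settled pair is determined by a vacant position $k$ and by integers $a,b\ge1$ with $\mu_i=k-a$ and $\mu_j=k+b$. By \eqref{eq:pair} with widths below $4/3$, these pairs contribute to $S$ at most
\[
3W\sum_{a,b\ge1}2^{-(a+b)/16}.
\]
This is again a universal constant times $W$. Steps 3 and 4 prove $S\le C_0W$.

\emph{Step 5: the last assertion.}
If every document is settled, then no position is vacant, and $\omega$ is total by the claim in Step 4. Otherwise $W\ge4/3$, and \eqref{eq:W} gives $\Phi\ge(4/3)/(16\sqrt2)>1/20$.
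\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:balanced}]
The pairs with $\sqrt{u_{ij}}<1/(4C_1)$ contribute at most $S/(4C_1)\le\kappa/4$ to $\sum_{i<j}u_{ij}=\kappa/2$. The other pairs therefore contribute at least $\kappa/4$, and each contributes at most $1/4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:adjacent}}

Let $X$ be uniform on the convex body
\[
\{x\in[0,1]^V:\ x_k\le x_l\text{ for all }(k,l)\in\omega\}.
\]
Up to a null set, this body is the disjoint union of simplices of equal volume, one for each ranking in $\cL(\omega)$. We may thus let $\tau$ be the ranking of the coordinates of $X$ in increasing order. Given $\tau$, the sorted coordinates are distributed as the order statistics of $V$ independent uniform variables on $[0,1]$.

Put $U=X_i-X_j$, which has the sign of $D$. Given $\tau$ with $|D|=k$, the variable $|U|$ is a sum of $k$ consecutive uniform spacings. It has the $\mathrm{Beta}(k,V+1-k)$ distribution, with mean $k/(V+1)$. As $x\downarrow0$, the density of this distribution tends to $V$ if $k=1$, and to $0$ if $k\ge2$. Exchanging $i$ and $j$ when they are adjacent shows that $\PP(D=1)=\PP(D=-1)=a_{ij}/2$. So the density $g$ of $U$ has limit $Va_{ij}/2$ at $0$ from both sides.

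By Lemma~\ref{lem:brunn}, $g$ is log-concave and hence unimodal. It is therefore nonincreasing on $(0,\infty)$ or nondecreasing on $(-\infty,0)$. The statement of the lemma is symmetric in $i$ and $j$, so assume the former. Then $g\le M:=Va_{ij}/2$ on $(0,\infty)$.

Let $q=\PP(D>0)$. Since $q>0$, also $M>0$. A nonnegative function on $(0,\infty)$ that is bounded by $M$ and has integral $q$ has first moment at least $q^2/(2M)$. Hence
\[
\Lambda_{ij}\ge\EE[D\mid D>0]=(V+1)\,\EE[U\mid U>0]\ge\frac{(V+1)q}{2M}\ge\frac{q}{a_{ij}} .
\]
Finally $q\ge q(1-q)=u_{ij}$. \qed

\section{Proofs of the lemma and theorems in Section~\ref{sec:regret}}
\label{app:regret}

\subsection{Proof of Lemma~\ref{lem:contract}}

Condition on the rounds before $t$. The quantities $s_i,u_{ij},a_{ij},\Lambda_{ij},\kappa,S,\Phi$ refer to $\omega_t$, and $s_i'$ refers to $\omega_{t+1}$. If $\omega_t$ is total there is nothing to prove, so assume $\Phi>0$. By Proposition~\ref{prop:posterior}, $\tau^*$ is uniform on $\cL(\omega_t)$ and independent of $(\tau_t,O_t)$. Moreover $s_i'^{\,2}$ is the conditional variance of $\tau^*(i)$ given $(\tau_t,O_t)$ and the answers.

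For an ordered uncertain pair $(i,j)$, define
\[
I_{ij}=\mathbf 1\{\tau^*(i)>\tau^*(j)\},\qquad
\gamma_{ij}=\frac{\Cov(\tau^*(i),I_{ij})}{\sqrt{u_{ij}}} .
\]
Since $\Var I_{ij}=u_{ij}$, we have $|\gamma_{ij}|\le s_i$. We read $\gamma_{ij}^2/s_i$ as $0$ when $s_i=0$.

\emph{Step 1: the gain of one document.}
The variable $I_{ij}$ is binary, so $\EE[\tau^*(i)\mid I_{ij}]$ is an affine function of it, with variance $\gamma_{ij}^2$. Fix $(\tau_t,O_t)$. Let $N_i$ be the set of documents that form an uncertain pair with $i$ and are compared with $i$ in this round. For $j\in N_i$, the answers determine $I_{ij}$. The law of total variance gives
\[
\EE[s_i'^{\,2}\mid\tau_t,O_t]\le s_i^2-\gamma_{ij}^2 .
\]
If $N_i$ is empty, the left side is at most $s_i^2$. We have $|N_i|\le2$. By Jensen's inequality and $\sqrt{s^2-\gamma^2}\le s-\gamma^2/(2s)$,
\[
\EE[s_i'\mid\tau_t,O_t]\le s_i-\frac14\sum_{j\in N_i}\frac{\gamma_{ij}^2}{s_i}.
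\]
The list $\tau_t$ is uniform on $\cL(\omega_t)$ and independent of $O_t$. So $\PP(j\in N_i)\ge\rho a_{ij}$ for every uncertain pair. Summing over $i$ gives
\begin{equation}
\label{eq:drop}
\Phi-\EE\,\Phi(\omega_{t+1})\ \ge\ \frac\rho4\sum_{(i,j)}a_{ij}\frac{\gamma_{ij}^2}{s_i},
\end{equation}
where $\sum_{(i,j)}$ runs over ordered uncertain pairs.

\emph{Step 2: the Cauchy--Schwarz inequality.}
A document has at most two neighbors, so $\sum_ja_{ij}\le2$ and $\sum_{(i,j)}a_{ij}s_i\le2\Phi$. Therefore
\begin{equation}
\label{eq:cs}
\sum_{(i,j)}a_{ij}\frac{\gamma_{ij}^2}{s_i}\ \ge\ \frac1{2\Phi}\Big(\sum_{(i,j)}a_{ij}\gamma_{ij}\Big)^2 .
\end{equation}

\emph{Step 3: the gain of one pair.}
Put $D=\tau^*(i)-\tau^*(j)$. Since $I_{ji}=1-I_{ij}$,
\[
\gamma_{ij}+\gamma_{ji}
=\frac{\Cov(D,I_{ij})}{\sqrt{u_{ij}}}
=\sqrt{u_{ij}}\,\big(\EE[D\mid D>0]-\EE[D\mid D<0]\big)
=\sqrt{u_{ij}}\,\Lambda_{ij}.
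\]
Lemma~\ref{lem:adjacent} now gives
\begin{equation}
\label{eq:pairsum}
\sum_{(i,j)}a_{ij}\gamma_{ij}\ \ge\ \sum_{i<j}u_{ij}^{3/2}.
\end{equation}

\emph{Step 4: summing over pairs.}
By the Cauchy--Schwarz inequality, $(\sum_{i<j}u_{ij})^2\le S\sum_{i<j}u_{ij}^{3/2}$. Lemma~\ref{lem:equiv} gives $S\le C_1\kappa$ and $\Phi\le2C_1\kappa$. Hence
\begin{equation}
\label{eq:holder}
\sum_{i<j}u_{ij}^{3/2}\ \ge\ \frac{\kappa^2}{4S}\ \ge\ \frac{\kappa}{4C_1}\ \ge\ \frac{\Phi}{8C_1^2}.
\end{equation}
Combining \eqref{eq:drop}--\eqref{eq:holder}, we obtain
\[
\Phi-\EE\,\Phi(\omega_{t+1})\ \ge\ \frac{\rho}{8\Phi}\cdot\frac{\Phi^2}{64C_1^4}=c_0\rho\,\Phi .
\]
\qed

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:scratch}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Iterating Lemma~\ref{lem:contract} and applying Lemma~\ref{lem:equiv} to $\omega_1$ gives
\[
\EE\,\Phi(\omega_t)\le2C_1(1-c_0\rho)^{t-1}\kappa(\omega_1).
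\]
By Proposition~\ref{prop:posterior} and Lemma~\ref{lem:equiv},
\[
\EE[r_t]=\EE\,\kappa(\omega_t)\le C_1\EE\,\Phi(\omega_t).
\]
By the last assertion of Lemma~\ref{lem:equiv} and Markov's inequality, $\PP(\omega_t\text{ is not total})\le20\,\EE\,\Phi(\omega_t)$. This proves the first bound with $c=c_0$ and $C=2C_1\max\{C_1,20\}$. Summing the geometric series proves the second.

For any ranker, the first list is independent of $\tau^*$. It mis-orders the pair $\{i,j\}$ with probability at least the smaller of the probabilities of the two orders, which is at least $u_{ij}$. So $\EE[r_1]\ge\sum_{i<j}u_{ij}=\kappa(\omega_1)/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scratch}]
When $\omega_1=\emptyset$, neither the algorithm nor the sets $O_t$ depend on the names of the documents. Relabeling the documents therefore maps the law of a run with one ideal ranking to the law of a run with any other. It preserves $r_t$ and the event that $\omega_t$ is total. So the averages in Theorem~\ref{thm:main} equal the values for each fixed $\tau^*$. It remains to use $\kappa(\emptyset)=V(V-1)/4$.
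\end{proof}

\subsection{Proof of Theorem~\ref{thm:noise}}

\emph{Step 1: one vote.}
Condition on $\tau^*$ and on everything up to the choice of the list and of the pairs for a stage. Fix one chosen pair. In the $b$-th round of the stage, let $y_b$ be $1$ for a correct preference, $-1$ for a wrong one, and $0$ for none. Put $\lambda=\frac12\ln\frac{1+2\Delta}{1-2\Delta}$. Given the past and $y_b\ne0$, the mean of $e^{-\lambda y_b}$ is at most
\[
(\tfrac12+\Delta)e^{-\lambda}+(\tfrac12-\Delta)e^{\lambda}=\sqrt{1-4\Delta^2}\le1-2\Delta^2 .
\]
Given only the past, it is thus at most $1-2p\Delta^2$. By iterated conditioning and Markov's inequality,
\[
\PP\Big(\sum\nolimits_{b=1}^By_b\le0\Big)\le e^{-2p\Delta^2B}\le V^{-3}T^{-2}.
\]
At most $VT$ votes are completed in $T$ rounds. So the event $E$ that all of them are correct has probability at least $1-V^{-2}T^{-1}$.

\emph{Step 2: coupling.}
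Generate the list and the coin of stage $n$ as a fixed function of the current graph and of an independent random seed $\xi_n$. Use the same seeds to run Algorithm~\ref{alg:main} with the true answers on the odd or even pairs selected by the coin. This noise-free run satisfies Assumption~\ref{ass:feedback} with $\rho=1/2$. Call its regrets $\tilde r_n$.

On $E$, by induction on $n$, the list of stage $n$ is the list of round $n$ of the noise-free run. Each round costs at most $V^2$, so
\[
R_T\le B\sum_{n\ge1}\EE[\tilde r_n]+V^2T\,\PP(E^c)\le\frac{2C}{c}\,B\,\kappa(\omega_1)+1
\]
by Theorem~\ref{thm:main}. Since $B=O(\ln(VT)/(p\Delta^2))$, this is the claimed bound. If $\omega_1=\emptyset$, the law of $\tilde r_n$ does not depend on $\tau^*$, as in the proof of Corollary~\ref{cor:scratch}. Step 1 holds for each fixed $\tau^*$, and so does the bound. \qed

\section{Proofs of the propositions in Section~\ref{sec:compare}}
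\label{app:compare}

\subsection{Proof of Proposition~\ref{prop:lower}}

(a) With probability $(1-\rho)^{t-1}$, nothing is observed before round $t$. On that event $\tau_t$ is independent of $\tau^*$, so round $t$ costs at least $\kappa(\omega_1)/2$ in conditional expectation. Summing over $t$ gives the claim.

For (b) and (c) we bound the size of a Kendall ball. A permutation is determined by its inversion table, a list of $V$ nonnegative integers whose sum is its number of inversions. So for real $k\ge0$, the fraction $\beta_k$ of rankings within distance $k$ of a given one satisfies
\begin{equation}
\label{eq:ball}
\beta_k\le\frac1{V!}\binom{\lfloor k\rfloor+V}{V}\le\Big(\frac{e^2(k+V)}{V^2}\Big)^V .
\end{equation}

(b) Let $k=2^{-t}V^2/8-V$. If $k<0$ there is nothing to prove. Otherwise fix the ranker's randomness. The list $\tau_t$ then takes at most $2^{V(t-1)}$ values. By \eqref{eq:ball},
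\[
\PP(r_t\le k)\le2^{V(t-1)}\beta_k\le(e^2/16)^V\le1/2 .
\]

(c) Let $k=V^2/50$. For $V\ge50$, \eqref{eq:ball} gives $\beta_k\le(e^2/25)^V\le e^{-V}$.

Compare the feedback of a round with the law under which every pair independently yields a fair coin with probability $p$. Their Kullback--Leibler divergence is at most $4pV\Delta^2$, because the divergence of $\mathrm{Bernoulli}(1/2+\Delta)$ from $\mathrm{Bernoulli}(1/2)$ is at most $4\Delta^2$. By the chain rule, the mutual information satisfies $I(\tau^*;\tau_t)\le4(t-1)pV\Delta^2$. This is at most $V/4$ when $t-1\le1/(16p\Delta^2)$. For those $t$, Fano's inequality gives
\[
\PP(r_t\le k)\le\frac{I(\tau^*;\tau_t)+\ln2}{\ln(1/\beta_k)}\le\frac14+\frac{\ln2}{V}\le\frac12 .
\]
So $\EE[r_t]\ge V^2/100$ in at least $\min\{T,1/(16p\Delta^2)\}$ of the first $T$ rounds. \qed

\subsection{Proof of Proposition~\ref{prop:source}}

Let $x$ be the unconstrained document. A ranking in $\cL(\omega_1)$ is determined by the number of chain documents above $x$. Call this number $Y$ for $\tau^*$ and $y_t$ for $\tau_t$. Then $Y$ is uniform on $\{0,\dots,V-1\}$ and $r_t=|Y-y_t|$. In particular $\kappa(\omega_1)\le V$, and the first claim follows from Theorem~\ref{thm:main}.

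Now use the random-source sort. Let $h_t$ be the number of chain documents known to be above $x$ before round $t$, so that $h_1=0$. Once these have been placed, $x$ is chosen with probability at least $1/2$ at each step. Hence $\EE[y_t-h_t]\le1$. The document $x$ is compared only with its two neighbors, so $h_{t+1}\le y_t+1$. By induction $\EE[y_t]\le2t-1$. With $m=\lfloor V/4\rfloor$,
\[
R_\infty\ge\sum_{t=1}^m\Big(\frac{V-1}2-(2t-1)\Big)=m\Big(\frac{V-1}{2}-m\Big)\ge\frac{m(V-2)}4 .
\]
\qed

\subsection{Proof of Proposition~\ref{prop:prior}}

Let $m$ be the largest positive multiple of $4$ with $m^m\le V-1$. Then $m=\Theta(\log V/\log\log V)$. Under the prior, documents $z_1,\dots,z_{V-1}$ appear in this order, and one more document $x$ lies below exactly $Y$ of them, where
\[
\PP(Y=m^k)=m^{-k}/Z\quad(k=1,\dots,m),\qquad Z=\sum_{k=1}^mm^{-k}\in[1/m,\,2/m].
\]
In particular $\PP(Y=m^k)\ge m^{1-k}/2$. Putting $x$ on top costs $\EE[Y]=m/Z\le m^2$. No list has expected cost zero, since $Y$ is not constant. It therefore suffices to show that every ranker has $R_\infty\ge m^3/64$. By averaging, we may assume that the ranker is deterministic.

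We first note that if a list places $x$ next to $z_y$, then
\begin{equation}
\label{eq:between}
K(\tau_t,\tau^*)\ge|Y-y|-1 .
\end{equation}
Indeed, at least $|Y-y|-1$ documents lie strictly between $x$ and $z_y$ in $\tau^*$. Each of them is presented above both or below both, and so is mis-ordered with one of them.

Consider the run with $Y=m^m$. Let $y_t$ be the largest index of a neighbor of $x$ in round $t$ of this run. For any value of $Y$ with $Y\ge\max_{s<t}y_s$, the answers before round $t$ are the same as in this run. Hence the list of round $t$ is the same too.

\emph{Case 1.} Some $t\le m/4$ has $y_t>m^{2t+1}$. Take the first such $t$. Then $y_s\le m^{2t-1}$ for $s<t$, so the same list is presented in round $t$ when $Y=m^{2t-1}$. By \eqref{eq:between},
\[
R_\infty\ge\frac{m^{2-2t}}2\,\big(m^{2t+1}-m^{2t-1}\big)=\frac{m^3-m}2\ge\frac{m^3}{64}.
\]

\emph{Case 2.} Otherwise $y_t\le m^{m/2+1}$ for all $t\le m/4$. For every $k$ with $m/2+2\le k\le m$, the first $m/4$ lists are the same when $Y=m^k$. By \eqref{eq:between}, each of them then costs at least $m^k/2$. There are $m/2-1\ge m/4$ such values of $k$. Each pair $(t,k)$ contributes at least $(m^{1-k}/2)(m^k/2)=m/4$ to the regret. So $R_\infty\ge(m/4)^3=m^3/64$. \qed

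\end{document}
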